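# Linear-like Multivariable Model Reference Adaptive Control with One Estimator and an Unknown Interactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model reference adaptive controller normally needs structural information about the plant: the delay and the sign of the high-frequency gain or, with several inputs, the interactor and a condition on the high-frequency gain matrix. For scalar plants with this information, Shahab and Miller proved linear-like closed-loop behavior, namely exponential stability and a convolution bound on the exogenous inputs. We obtain the same behavior without this information, for square, minimum-phase, discrete-time plants. The designer needs only upper bounds on the order, the delay and the coefficients, and a lower bound on the magnitude of the determinant of the high-frequency gain. The controller consists of one projection-type estimator on a ball, a closed-form control law, and an impulse that is applied when the estimate fails a matrix test. Without noise, the tracking error is square summable and the number of nonzero impulses is uniformly bounded. With noise, both are bounded in terms of the noise-to-reference ratio. For bounded families of square plants of bounded order, our assumptions are necessary for uniform linear-like tracking even when the parameters are known.

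## I. Introduction

In model reference adaptive control (MRAC), the output of an unknown plant must follow that of a chosen stable model. The convergence proofs of around 1980, such as [1], assume that the plant is minimum phase and that part of its structure is known. For a scalar plant this means the delay and, usually, the sign of the high-frequency gain. For a multivariable plant the delay becomes a polynomial matrix, the interactor [2]. The interactor depends on the real-valued plant parameters, so it is hard to know when they are unknown.

Much effort has gone into weakening these requirements; see the survey [3]. In [4] the real coefficients of the interactor are estimated once its integer structure is given. The condition on the gain matrix is removed in [5] by modifying the estimates, and in [6] under an excitation condition. Weller and Goodwin [7] weaken both requirements, in continuous time, by switching among a bank of estimators. These results concern boundedness and convergence, and do not give a uniform gain on the noise.

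Miller and Shahab showed that much more can be asked of an adaptive controller [8], [9]. If the projection algorithm has no constant in its denominator and is confined to a suitable compact convex set, then the closed loop obeys a convolution bound like that of a stable linear system. Such a bound implies tolerance to time-variations and unmodelled dynamics [11]. In [10] (see also [20]) they prove it for MRAC of a scalar plant with known delay and known gain sign, and they leave the case of an unknown sign open.

Their remedy for non-convex uncertainty is to run one estimator for each convex piece. This has been carried out for first-order tracking [12] and for pole placement [13]. With $m$ inputs, at least $2^m$ convex sets of nonsingular gain matrices would be needed, since the midpoint of two distinct diagonal sign matrices is singular. The unknown interactor would then still have to be dealt with.

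The goal of this paper is to show that **one estimator is enough, with no knowledge of the interactor or of the directions of the high-frequency gain**. For square minimum-phase plants satisfying the known bounds of Assumption 1, we prove:

- exponential stability and a convolution bound, and hence a bounded gain in every $p$-norm;
- square-summable tracking of every bounded reference when there is no noise, and a bound in terms of the noise-to-reference ratio when there is;
- corresponding bounds under slow drift and occasional jumps, during which the interactor may change.

Each step takes a polynomial number of arithmetic operations, and no excitation condition is imposed. We also prove a converse for the assumptions. To our knowledge, no earlier MRAC scheme provides a convolution bound when the interactor is unknown.

The design has three parts. First, we estimate a delayed inverse of the plant, which has the same linear form for every interactor. Second, we feed this inverse with the output trajectory that is closest to the reference among those compatible with the inputs already applied. Third, we use a single matrix inequality to separate two cases: either small prediction errors force small tracking errors, or one impulse exposes the estimate as wrong.

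Each part has antecedents. Delayed inverses and Toeplitz tests go back to Sain and Massey [14], and input-error parametrizations appear in [1], [15]. The minimum-norm choice of trajectory is related to the unitary interactor of [16]. Excitation proportional to the state is used in [17], special action at singular estimates in [18], and large exploratory inputs in [19]. The scale-invariant estimator, and the practice of separating times of relatively large and small noise, come from [8]–[10].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_\infty:=\sup_t\|f(t)\|$. Vectors are stacked by $\mathrm{col}(\cdot)$. The symbol $z$ denotes both the forward shift and the complex variable.

## II. The Setup

The plant is

$$y(t)+\sum_{i=1}^nA_iy(t-i)=\sum_{i=1}^nB_iu(t-i)+w(t),\qquad t>t_0,\tag{1}$$

with output, input and disturbance $y(t),u(t),w(t)\in\mathbb R^m$. Put $\mathbf A:=I+\sum_iA_iz^{-i}$ and $\mathbf B:=\sum_iB_iz^{-i}$.

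The reference $y^*$ is the output of a stable model with delay $d\ge1$, driven by a bounded signal $r$. We use only that $y^*$ is bounded and is known $d$ steps ahead. The tracking error is $\varepsilon:=y-y^*$.

**Assumption 1.** The integers $m,n,d$ and a number $R\ge1$ are known. For some $\underline\lambda\in[0,1)$:

1. $\|A_i\|\le R$ and $\|B_i\|\le R$ for all $i$;
2. $\det\mathbf B=b\,z^{-k}\prod_j(1-z_jz^{-1})$, with $|b|\ge1/R$ and all $|z_j|\le\underline\lambda$;
3. $z^{-d}\mathbf B^{-1}$ is proper.

We denote this set of plants by $\mathcal P(\underline\lambda)$. The controller does not use $\underline\lambda$.

**Remark 1.** The number $b$ is the determinant of the high-frequency gain matrix. Item 3 says that the interactor has degree at most $d$; by Cramer's rule it is automatic if $d\ge m(n-1)+1$. The matrices $\mathbf A$ and $\mathbf B$ need not be coprime. For $m=1$ the class includes the plants of [10], but now the gain may have either sign and the delay may be any of $1,\dots,d$.

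Expand $\mathbf B^{-1}=\sum_{i\le d}N_iz^i$ on $|z|>\underline\lambda$, and put $\mathbf N:=\sum_{i=1}^dN_iz^i$. Then $I-\mathbf N\mathbf B=(\mathbf B^{-1}-\mathbf N)\mathbf B$ is strictly proper, so it contains only the powers $z^{-1},\dots,z^{1-n}$. Since $u=\mathbf N(\mathbf Ay-w)+(I-\mathbf N\mathbf B)u$, we obtain the *inverse form*

$$u(t)=\theta^*\psi(t)+\overline w(t),\qquad t\ge t_0,\tag{2}$$

where $\overline w(t):=-\sum_{i=1}^dN_iw(t+i)$ and

$$\begin{aligned}Y(t)&:=\mathrm{col}\big(y(t+1),\dots,y(t+d)\big),\\ \psi(t)&:=\mathrm{col}\big(Y(t),\,y(t),\dots,y(t-n+1),\,u(t-1),\dots,u(t-n+1)\big).\end{aligned}$$

Define $Y^*(t)$ from $y^*$ in the same way, and put $E(t):=Y(t)-Y^*(t)$.

On $|z|=2$ we have $\|\mathbf B\|\le R$ and $|\det\mathbf B|\ge2^{-mn}/R$, so $\|\mathbf B^{-1}\|\le2^{mn}R^m$. By Cauchy's estimate, $\sum_{i=1}^d\|N_i\|\le2^{mn}R^m$. Hence $\theta^*$ lies in the known ball

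$$\mathcal S:=\{\theta:\|\theta\|_F\le\varrho\},\qquad\varrho:=\sqrt m\,(1+2nR)\,2^{mn}R^m.$$

The controller has one tuning parameter $\eta\in(0,1]$. Throughout, $C$ denotes a constant that depends only on $(m,n,d,R)$, while $C_\eta$ may also depend on $\eta$. Both may change from line to line.

### A. Initialization

The data stored at time $t$ are

$$\phi(t):=\mathrm{col}\big(y(t),\dots,y(t-n-d+1),\,u(t-1),\dots,u(t-n-d+1)\big).$$

This vector contains $\psi(t-d)$ and $u(t-d)$. The initial condition $\phi(t_0)$ is arbitrary. We use three measures of size:

$$\begin{aligned}\rho(t)&:=\|\mathrm{col}(\phi(t),Y^*(t-d))\|,\\ s(t)&:=\rho(t)+\|Y^*(t)\|,\\ g(t)&:=\|Y^*(t-d)\|+\|Y^*(t)\|+\|w(t+1)\|.\end{aligned}$$

The first two are known at time $t$, and the third collects the exogenous inputs. Both $s(t)$ and $\|\varepsilon(t)\|$ are at most $\|\phi(t)\|+g(t)$.

### B. Parameter Estimation

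Starting from any $\hat\theta(t_0)\in\mathcal S$, for $t>t_0$ set

$$\begin{aligned}e(t)&:=u(t-d)-\hat\theta(t-1)\psi(t-d),\\ \hat\theta(t)&:=\mathrm{Proj}_{\mathcal S}\Big\{\hat\theta(t-1)+\frac{e(t)\psi(t-d)^\top}{\rho(t)^2}\Big\},\end{aligned}\tag{3}$$

where the projection is in the Frobenius norm. Let $\nu(t):=\|e(t)\|/\rho(t)$. If $\rho(t)=0$, there is no update and $\nu(t):=0$. Finally, put $V(t):=\|\hat\theta(t)-\theta^*\|_F^2$, so that $V(t)\le4\varrho^2$.

**Proposition 1.** *For any input, $\nu(t)\le C$ and $\|\hat\theta(t)-\hat\theta(t-1)\|_F\le\nu(t)$. If $t\ge t_0+d$ and $\rho(t)>0$, then*

$$V(t)\le V(t-1)-\tfrac12\nu(t)^2+2\|\overline w(t-d)\|^2/\rho(t)^2.\tag{4}$$

*If $t\ge t_0$ and $i>t-d$, then*

$$\|u(i)-\hat\theta(t)\psi(i)\|\le\rho(i+d)\sum_{j=t+1}^{i+d}\nu(j).\tag{5}$$

*Proof.* The projection is nonexpansive, and $\|\psi(t-d)\|$ and $\|u(t-d)\|$ are at most $\rho(t)$. This gives the first two claims. By (2), $(\hat\theta(t-1)-\theta^*)\psi(t-d)=\overline w(t-d)-e(t)$. Expanding the square gives

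$$V(t)\le V(t-1)-\nu(t)^2+2\nu(t)\|\overline w(t-d)\|/\rho(t),$$

which implies (4). For (5), write $u(i)-\hat\theta(t)\psi(i)=e(i+d)+(\hat\theta(i+d-1)-\hat\theta(t))\psi(i)$. ∎

### C. The Control Law

For $\theta\in\mathcal S$, let $\Xi=[\Xi_1\ \cdots\ \Xi_d]$ be the part of $\theta$ that multiplies $Y(t)$. Form the $md\times md$ matrix

$$T:=\begin{bmatrix}\Xi_d&&\\ \vdots&\ddots&\\ \Xi_1&\cdots&\Xi_d\end{bmatrix}=:\begin{bmatrix}T_0\\ \Xi\end{bmatrix},$$

whose $(j,k)$ block is $\Xi_{d-j+k}$ for $k\le j$ and zero otherwise. With $J:=\mathrm{col}(0,\dots,0,I_m)$, define

$$G:=T_0^\top(T_0T_0^\top+\eta I)^{-1},\qquad\Pi:=GT_0,\qquad\Gamma:=J^\top(TT^\top+\eta^2I)^{-1}J.$$

The matrix $\Pi$ is symmetric with $0\preceq\Pi\preceq I$. If $d=1$, then $T_0$ and $G$ are empty and $\Pi=0$. We say that $\theta$ *passes the test* if

$$\Gamma\preceq a^2I,\qquad a:=2\sqrt d\,(2nR+1)^d.\tag{6}$$

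Let $\psi_t(i)$ be $\psi(i)$ with every output later than time $t$ replaced by its reference value. Put

$$\beta(t):=\mathrm{col}\big(u(i)-\theta\psi_t(i)\big)_{i=t-d+1}^{t-1}.$$

This vector is known at time $t$. Directly from the definition of $T$,

$$\mathrm{col}\big(\theta\psi(i)-\theta\psi_t(i)\big)_{i=t-d+1}^{t}=TE(t).\tag{7}$$

The controller has a counter $\kappa\in\{0,\dots,d-1\}$ with arbitrary initial value. At each $t\ge t_0$ it sets $\theta=\hat\theta(t)$ and acts as follows.

1. If $\kappa>0$, it applies $u(t)=0$ and decreases $\kappa$ by one.
2. If $\kappa=0$ and $\theta$ passes the test, it applies the **tracking law**
$$u(t)=\theta\psi_t(t)+\Xi G\beta(t).\tag{8}$$
3. Otherwise it picks a unit vector $v$ with $v^\top\Gamma v>a^2$, applies the impulse $u(t)=\eta^{-2}s(t)v$, and sets $\kappa=d-1$.

In the third case we say that a *probe* starts at $t$. A probe is one impulse followed by $d-1$ zero inputs.

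**Remark 2.** The vector $G\beta(t)$ minimizes $\|T_0p-\beta(t)\|^2+\eta\|p\|^2$ over $p$. Thus (8) applies the estimated inverse to a corrected target $Y^*(t)+G\beta(t)$. A symmetric factorization of $a^2I-\Gamma$ either verifies (6) or produces $v$. A complete step takes $O(m^3d^3+m^2dn)$ arithmetic operations.

## III. The Analysis

As in [10], we use a model driven by the output, crude growth bounds, and a model that links the tracking error to the estimator. The last of these is the main difficulty. The prediction error sees the tracking error only through the polynomial matrix $\sum_i\Xi_iz^i$, and on $\mathcal S$ this matrix may be unstable, singular or zero.

### A. A Good Model

**Proposition 2.** *For each $\lambda_0\in(\underline\lambda,1)$ there is a constant $c_g$ such that, for every plant in $\mathcal P(\underline\lambda)$, every input and all $t\ge\tau\ge t_0$,*

$$\|\phi(t)\|\le c_g\lambda_0^{t-\tau}\|\phi(\tau)\|+c_g\sum_{j=\tau+1}^{t+d-1}\lambda_0^{t-j}\big(\|y(j)\|+\|w(j)\|\big).$$

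*Proof.* By Assumption 1, $\mathbf B^{-1}$ is uniformly bounded on $|z|=\lambda_0$. So $\|N_i\|$ is at most a constant times $\lambda_0^{-i}$.

Let $\tilde u$ equal $u$ from time $\tau$ on and zero before, and put $f:=\mathbf B\tilde u$. Then $f(j)=0$ for $j\le\tau$. For $j>\tau$ we have $f(j)=(\mathbf Ay)(j)-w(j)$, apart from terms in $\phi(\tau)$ that occur only for $j<\tau+n$. Substituting into the finite sum $\tilde u(i)=\sum_{j\le i+d}N_{j-i}f(j)$ bounds the inputs in $\phi(t)$ from time $\tau$ on. Every other entry of $\phi(t)$ already appears on the right-hand side. ∎

### B. The Test and the Crude Models

For $\delta=\mathrm{col}(\delta_1,\dots,\delta_d)\in\mathbb R^{md}$, let $Z\delta:=\mathrm{col}(\delta_2,\dots,\delta_d,0)$.

**Proposition 3.** *There is an $\eta_1>0$, depending only on $(m,n,d,R)$, such that if $\eta\le\eta_1$ and $\theta\in\mathcal S$ passes the test, then*

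$$\|G\|\le C,\qquad\|T_0(I-\Pi)\|\le C\eta,\qquad\|(I-\Pi)Z\Pi\|\le C\eta,\tag{9}$$

$$\|\delta_1\|\le C\|T\delta\|+C\eta\|\delta\|\qquad\text{for all }\delta\in\mathbb R^{md}.\tag{10}$$

*Proof.* The proof is given in the Appendix. ∎

From now on $\eta\le\eta_1$. By (9), the tracking law satisfies $\|u(t)\|\le Cs(t)$. Hence there are constants $\gamma_\eta\ge\gamma\ge1$, with $\gamma$ depending only on $(m,n,d,R)$, such that

$$\|\phi(t+1)\|\le\gamma\big(\|\phi(t)\|+g(t)\big)\quad\text{if no probe starts at }t,\tag{11}$$

$$\|\phi(t+1)\|\le\gamma_\eta\big(\|\phi(t)\|+g(t)\big)\quad\text{for all }t\ge t_0.\tag{12}$$

It is essential below that $\gamma$ does not depend on $\eta$.

### C. A Model of the Tracking Error

**Proposition 4.** *There is a constant $c_1$, depending only on $(m,n,d,R)$, such that if the tracking law is used at times $t-d,\dots,t-1$, then*

$$\|\varepsilon(t)\|\le c_1\eta\max_{|k|<d}\|\varepsilon(t+k)\|+C_\eta\Big(\max_{|k|\le d}s(t+k)\Big)\sum_{|k|<d}\nu(t+k).\tag{13}$$

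*Proof.* Freeze $\theta:=\hat\theta(t-d)$, which passes the test, and form $T$, $G$, $\Pi$ and $\beta$ from it. Write $x\approx x'$ when $\|x-x'\|$ has a bound of the form on the right of (13).

By (5), $u(i)\approx\theta\psi(i)$ for $t-2d<i<t$. Fix $j\in[t-d,t-1]$. Then (7) gives

$$\beta(j)\approx T_0E(j),\qquad u(j)\approx\theta\psi_j(j)+\Xi E(j).$$

The right side of (8) is linear in $(\phi,Y^*)$, with a gain that is Lipschitz on $\mathcal S$ with constant $C_\eta$. By Proposition 1 we may therefore replace $\hat\theta(j)$ in it by $\theta$:

$$u(j)\approx\theta\psi_j(j)+\Xi G\beta(j)\approx\theta\psi_j(j)+\Xi\Pi E(j).$$

Put $\delta:=(I-\Pi)E(j)$. Comparing the two expressions for $u(j)$ gives $\Xi\delta\approx0$, and (9) gives $T_0\delta\approx0$. Thus $T\delta\approx0$, and then $\delta_1\approx0$ by (10).

The $i$th block of $T_0Z\delta$ equals $(T\delta)_{i+1}-\Xi_{d-i}\delta_1$, so $T_0Z\delta\approx0$ as well. The last block column of $T_0$ is zero, so $T_0E(j+1)=T_0ZE(j)$. Using (9) once more,

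$$\Pi E(j+1)=\Pi Z\Pi E(j)+GT_0Z\delta\approx Z\Pi E(j).$$

Iterating gives $\Pi E(t-1)\approx Z^{d-1}\Pi E(t-d)$. The right side vanishes because the last block row of $\Pi$ is zero.

Finally, $\varepsilon(t)$ is the first block of $\Pi E(t-1)+(I-\Pi)E(t-1)$. We have shown that the first block of each term is $\approx0$. ∎

### D. The Effect of a Probe

**Proposition 5.** *There are $\eta_2,c_2>0$, depending only on $(m,n,d,R)$, with the following property. Suppose that $\eta\le\eta_2$, that a probe starts at $t$ with $s(t)>0$, and that $\|w(j)\|\le s(t)$ for $t<j\le t+d$. Then*

$$\sum_{j=t+1}^{t+d}\nu(j)\ge c_2\eta^2.$$

*Proof.* Let $\mu:=\|u(t)\|=\eta^{-2}s(t)\ge s(t)$. The next $d-1$ inputs are zero, so induction in (1) gives $\|y(t+k)\|\le(2nR+1)^k\mu$ for $1\le k\le d$. Hence $\|Y(t)\|\le a\mu/2$. Also $\rho(j)\le C\mu$ for $t<j\le t+d$, since the reference values in $\rho(j)$ all occur in $s(t)$.

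Take $\theta=\hat\theta(t)$. The least-squares identity

$$v^\top\Gamma v=\min_\delta\big(\|\delta\|^2+\eta^{-2}\|T\delta-Jv\|^2\big),$$

applied with $\delta=Y(t)/\mu$, shows that $\|TY(t)-Ju(t)\|\ge\frac{\sqrt3}{2}a\eta\mu\ge s(t)/\eta$.

The vector $f:=\mathrm{col}(u(i)-\theta\psi(i))_{i=t-d+1}^t$ differs from $Ju(t)-TY(t)$ by a linear function of $\phi(t)$ whose norm is at most $Cs(t)$. So $\|f\|\ge(\eta^{-1}-C)s(t)\ge s(t)$ for small $\eta$. On the other hand, (5) gives $\|f\|\le C\eta^{-2}s(t)\sum_{j=t+1}^{t+d}\nu(j)$. ∎

## IV. The Main Result

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define the local noise-to-reference ratio

$$\omega(t):=\min\Big\{1,\ \frac{\sum_{j=t-d+1}^{t+d}\|w(j)\|^2}{\|Y^*(t-d)\|^2}\Big\}.$$

**Theorem 1.** *For every $\lambda_*\in(0,1)$ there is an $\eta_0>0$, depending only on $(m,n,d,R,\lambda_*)$, with the following property. For every $\eta\in(0,\eta_0]$, $\underline\lambda\in[0,1)$ and $\lambda\in(\max\{\underline\lambda,\lambda_*\},1)$, there is a constant $c$ such that the following hold for every plant in $\mathcal P(\underline\lambda)$, every $t_0$, every initial state of the plant and of the controller of Section II, and all bounded $y^*$ and $w$.*

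*(a) For all $t\ge t_0$,*

$$\|\phi(t)\|\le c\lambda^{t-t_0}\|\phi(t_0)\|+\sum_{j=t_0}^{t-1}c\lambda^{t-1-j}g(j).\tag{14}$$

*(b) For all $t_1\ge t_0$, with $\Omega:=1+\sum_{t=t_0+d}^{t_1}\omega(t)$,*

$$\sum_{t=t_0}^{t_1}\|\varepsilon(t)\|^2\le c\,\big(\|\phi(t_0)\|^2+\|y^*\|_\infty^2+\|w\|_\infty^2\big)\,\Omega,\tag{15}$$

*and at most $c\,\Omega$ nonzero impulses are applied in $[t_0,t_1]$.*

**Remark 3.** Bound (14) gives exponential stability and a bounded gain from $(y^*,w)$ to $(y,u)$ in every $p$-norm. If the reference model starts at rest and its poles have modulus less than $\lambda$, then (14) becomes a convolution bound on $r$ and $w$. If $w=0$, then $\Omega=1$. We therefore recover both conclusions of [10, Theorem 1]. Already for $m=1$ this settles the unknown-sign problem raised there, with the delay unknown as well.

**Remark 4.** If $\|Y^*(t)\|\ge\underline r>0$ for all $t$, then $\Omega\le1+2d\,\underline r^{-2}\sum_{j=t_0+1}^{t_1+d}\|w(j)\|^2$. Square-summable noise then gives a square-summable error, and small persistent noise gives a mean-square error of the order of its power. A nonzero constant reference qualifies. Bound (15) says little when the noise is as large as the reference.

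*Proof of Theorem 1.* Put $q:=\lambda_*/(4\gamma^2)$. Choose $\eta_0\le\min\{1,\eta_1,\eta_2\}$ so that

$$c_1\eta_0\le q^d,\qquad4d\,c_1^2\eta_0^2\le\tfrac12.$$

Fix $\eta\le\eta_0$ and rates $\max\{\underline\lambda,\lambda_*\}<\lambda_0<\lambda_1<\lambda$.

**Step 1: Decay when the estimator is quiet.** We claim that there are $L\ge2d$ and $\nu_0\in(0,1)$ such that $\|\phi(\tau+L)\|\le\lambda_1^L\|\phi(\tau)\|$ whenever

$$\nu(j+1)\le\nu_0\quad\text{and}\quad g(j)<\nu_0\min_{\tau\le i\le\tau+3L}\|\phi(i)\|,\qquad\tau\le j<\tau+3L.\tag{16}$$

Measure all signals in units of $\|\phi(\tau)\|$, which is positive. If $d\nu_0<c_2\eta^2$, then by Proposition 5 no probe starts in $[\tau,\tau+3L-d]$. On this interval, (11) gives

$$s(j)\le2(2\gamma)^{j-\tau},\qquad\|\varepsilon(j)\|\le2(2\gamma)^{j-\tau},\tag{17}$$

and the tracking law is used from $\tau+d$ on. So for $\tau+2d\le t\le\tau+3L-2d$, Proposition 4 gives

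$$\|\varepsilon(t)\|\le q^d\max_{|k|<d}\|\varepsilon(t+k)\|+\Delta,\qquad\Delta:=C_\eta\nu_0(2\gamma)^{3L}.\tag{18}$$

Let $\tau<t\le\tau+L+d$, and apply (18) $K$ times, where $K:=\max\{0,\lfloor(t-\tau)/d\rfloor-1\}$. It is applied only at times in $[\tau+2d,\tau+2L]$, where it is valid. The times finally reached lie in the range of (17) and do not exceed $\tau+2(t-\tau)$. Since $Kd\ge t-\tau-2d$ and $q\le\frac12$,

$$\|\varepsilon(t)\|\le2q^{Kd}(2\gamma)^{2(t-\tau)}+2\Delta\le2q^{-2d}\lambda_*^{t-\tau}+2\Delta.$$

Given $L$, take $\nu_0$ so small that also $2\Delta+\nu_0\le\lambda_*^{L+d}$. Then

$$\|y(t)\|+\|w(t)\|\le\|\varepsilon(t)\|+g(t-1)\le(2q^{-2d}+1)\lambda_*^{t-\tau}.$$

Proposition 2 now gives $\|\phi(\tau+L)\|\le c_3\lambda_0^L$, where $c_3$ does not depend on $L$ or $\nu_0$. Choosing $L$ with $c_3\lambda_0^L\le\lambda_1^L$, and then $\nu_0$, proves the claim.

**Step 2: Decay on a long interval.** We claim that there are an integer $\ell$ and a constant $c_4$ such that, for all $\tau\ge t_0$,

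$$\|\phi(\tau+\ell L)\|\le\lambda^{\ell L}\|\phi(\tau)\|+c_4\bar g,\qquad\bar g:=\max_{\tau\le j<\tau+\ell L}g(j).\tag{19}$$

Let $\mu$ be the minimum of $\|\phi\|$ on $[\tau,\tau+\ell L]$. Let $\zeta\in(0,\nu_0]$ be a constant, to be chosen after $\ell$.

*Case 1: $\bar g\ge\zeta\mu$.* Apply (12) from a time at which the minimum is attained. This bounds $\|\phi(\tau+\ell L)\|$ by a constant times $\bar g$.

*Case 2: $\bar g<\zeta\mu$.* If $\zeta$ is small enough, then summing (4) gives

$$\sum_{j=\tau+d}^{\tau+\ell L}\nu(j)^2\le8\varrho^2+C\ell L\zeta^2\le8\varrho^2+1.$$

So $\nu(j)>\nu_0$ for at most $M:=d+(8\varrho^2+1)/\nu_0^2$ times $j\in(\tau,\tau+\ell L]$. The number $M$ does not depend on $\ell$.

Divide the interval into $\ell$ blocks of length $L$. Each of these times spoils (16) for at most three blocks, and we also discard the last two blocks. Step 1 applies to all the others. On a discarded block, (12) and $g\le\|\phi\|$ limit the growth to $(2\gamma_\eta)^L$. Hence

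$$\|\phi(\tau+\ell L)\|\le\lambda_1^{\ell L}(2\gamma_\eta/\lambda_1)^{(3M+2)L}\|\phi(\tau)\|.$$

For large $\ell$ this is at most $\lambda^{\ell L}\|\phi(\tau)\|$, which proves (19).

Iterating (19) from $t_0$, and using (12) on the last incomplete interval, proves (a).

**Step 3: Counting probes.** For $t\ge t_0+d$ we have

$$V(t)\le V(t-1)-\tfrac12\nu(t)^2+C\omega(t).$$

This is trivial if $\rho(t)=0$. Otherwise it follows from (4) if $\omega(t)<1$, and from the boundedness of $V$ and $\nu$ if $\omega(t)=1$. Thus

$$\sum_{t=t_0+d}^{t_1}\nu(t)^2\le C\Omega.\tag{20}$$

Call a probe starting at $t$ *idle* if $s(t)=0$ and $\omega(t)<1$. In that case $w$, $y$, $y^*$ and $\rho$ vanish on $(t,t+d]$. So $\varepsilon$ vanishes there, the estimate does not move, and another probe starts at $t+d$.

A probe that is not idle either has $\omega(t)=1$ or satisfies the hypotheses of Proposition 5. Probes do not overlap. By (20), at most $C_\eta\Omega$ non-idle probes start in $[t_0+d,t_1-d]$. This proves the bound on the number of nonzero impulses.

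**Step 4: Tracking.** Let $\bar s:=\sup_{t\ge t_0}s(t)$, so that $\|\varepsilon(t)\|\le2\bar s$. Consider $t\in[t_0+3d,t_1-d]$.

If Proposition 4 does not apply at $t$, then the last probe to start before $t$ starts at some $t'\in(t-2d,t)$. If that probe is idle, then $t\le t'+d$ and so $\varepsilon(t)=0$. By Step 3, the remaining possibility occurs for at most $C_\eta\Omega$ values of $t$.

Square (13) and sum over the times at which it applies. Use $\|\varepsilon\|\le2\bar s$ at the exceptional times and near the two endpoints. With (20), this gives

$$\sum_{t=t_0}^{t_1}\|\varepsilon(t)\|^2\le4d\,c_1^2\eta^2\sum_{t=t_0}^{t_1}\|\varepsilon(t)\|^2+C_\eta\bar s^2\Omega.$$

The first coefficient is at most $\frac12$. Absorbing that term and bounding $\bar s$ by (a) yields (15). ∎

The next result shows that Assumption 1 is required by the control objective itself.

**Theorem 2.** *Let $\mathcal F$ be a family of plants (1) with common $m,n$ and uniformly bounded coefficients. Suppose that each plant has its own causal controller, with $d$-step preview of $y^*$, for which the following hold when $w=0$:*

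- *bound (14) holds for every initial condition and bounded $y^*$, with $c$ and $\lambda\in(0,1)$ common to the family;*
- *$\varepsilon(t)\to0$ for every bounded $y^*$.*

*Then $\mathcal F\subset\mathcal P(\lambda)$ for some $R$.*

*Proof.* Take $t_0=0$ and start at rest. Let $y^*$ equal a fixed coordinate vector at the times $2^k$ and vanish elsewhere. The shifted trajectories $(y,u)(2^k+\cdot)$ are bounded, so a subsequence converges pointwise. The limit solves $\mathbf Ay=\mathbf Bu$ on $\mathbb Z$, and its output is a unit impulse at time zero. By (14), its input vanishes before time $-d$ and is bounded by a uniform constant times $\lambda^t$.

Doing this for each coordinate gives a matrix $\mathbf U=\sum_{t\ge-d}U_tz^{-t}$ with $\|U_t\|\le c'\lambda^t$ and

$$\mathbf B\mathbf U=\mathbf A\quad\text{on }|z|>\lambda.$$

Choose $\sigma\ge1$ so that $\|\mathbf A-I\|\le\frac12$ on $|z|\ge\sigma$ for the whole family. There $\mathbf B^{-1}=\mathbf U\mathbf A^{-1}$, which proves item 3 of Assumption 1. Moreover, $1/\det\mathbf B$ is uniformly bounded on $|z|=\sigma$. Its leading Laurent coefficient is $1/b$, so Cauchy's estimate bounds $1/|b|$ uniformly.

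It remains to locate the zeros. Suppose that a nonzero complex row vector $h$ satisfies $h\mathbf B=0$ at some $z_0$ with $|z_0|>\lambda$. Then $h\mathbf A=0$ at $z_0$ too, so there is a largest $i\ge1$ with $hA_i\ne0$. Take $y^*=0$, and let $y(1-i)=\xi$ be the only nonzero entry of $\phi(0)$. Multiply (1) by $z_0^{-t}h$ and sum over $t\ge1$; the sums converge by (14). The result is $z_0^{-1}hA_i\xi=0$ for every $\xi\in\mathbb R^m$, a contradiction. ∎

Together, the two theorems give an equivalence for bounded families of square plants of bounded order. If uniform linear-like tracking is possible with known parameters, then it is possible with the single estimator (3), at any slower decay rate.

## V. Robustness

Now let the list $\vartheta(t)$ of coefficients in (1) depend on time, with every frozen plant in $\mathcal P(\underline\lambda)$. Put $D(t):=\|\vartheta(t)-\vartheta(t-1)\|$. We use the usual model of drift and jumps:

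$$\sum_{j=\tau+1}^{t}D(j)\le c_0+\epsilon(t-\tau),\qquad t>\tau\ge t_0.\tag{21}$$

**Corollary 1.** *In the setting of Theorem 1, for every $c_0\ge0$ there are $\epsilon>0$ and $c$ such that, under (21), part (a) holds, and part (b) holds with $\omega(t)$ replaced by $\omega(t)+D(t)$ in $\Omega$.*

*Proof.* Propositions 3–5 and the crude models do not use time-invariance. Let $\theta^*(t)$ belong to the plant frozen at $t$. The identity $\mathbf B^{-1}-\tilde{\mathbf B}^{-1}=\mathbf B^{-1}(\tilde{\mathbf B}-\mathbf B)\tilde{\mathbf B}^{-1}$ on $|z|=2$ gives $\|\theta^*(t)-\theta^*(t-1)\|_F\le CD(t)$.

Rewriting the plant equations at times $t-d+1,\dots,t$ with the coefficients $\vartheta(t)$ changes $\overline w(t-d)$ by at most $C\rho(t)\sum_{j=t-d+1}^tD(j)$. Since $D$ is bounded, (4) holds for $V(t):=\|\hat\theta(t)-\theta^*(t)\|_F^2$ with the extra term $C\sum_{j=t-d+1}^tD(j)$. Steps 3 and 4 then give (b), once (a) is known.

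For (a), add to (16) the requirement that $D$ sum to at most $\nu_0$ over $(\tau,\tau+3L]$. Apply Proposition 2 to the plant frozen at $\tau$. The variation acts as a further disturbance of size at most $C\nu_0(2\gamma)^{3L}$, so Step 1 holds with a smaller $\nu_0$.

In Step 2 take $\epsilon\le1/(\ell L)$. The sum of $\nu^2$ is then at most $C(1+c_0)$, and the new requirement discards at most $3(c_0+1)/\nu_0$ further blocks. Neither number depends on $\ell$, so (19) follows as before. ∎

The corollary allows the interactor to drift, and the delays and gain directions to jump. By the small-gain argument of [11, Theorem 3], the convolution bound also gives tolerance to sufficiently small unmodelled dynamics.

## VI. An Example

Consider all plants with $\|A_i\|\le R$ and

$$\mathbf B=U_1\,\mathrm{diag}(z^{-d_1},\dots,z^{-d_m})\,U_2,$$

where $U_1,U_2$ are unknown orthogonal matrices and $d_1,\dots,d_m$ are unknown integers between $1$ and $\min\{n,d\}$. Both the delays and the directions in which they act are unknown. For $m,n,d\ge2$ the family has a continuum of interactors. It lies in $\mathcal P(0)$, so one estimator handles all of it.

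A scalar calculation shows why the correction and the test are both needed. Take $m=1$, $n=d=2$ and the plant $y(t)=u(t-2)$, starting at rest. The estimate corresponding to

$$u(t)=5y(t+1)+y(t+2)-5u(t-1)$$

fits every trajectory, so the estimator never moves from it. Plain certainty equivalence, $u(t)=\theta\psi_t(t)$, gives $\varepsilon(t+2)=-5\varepsilon(t+1)$. The loop is unstable although the prediction error is zero.

This estimate passes the test, with $T_0=[1\ \ 0]$ and $\beta(t)=\varepsilon(t+1)$. The tracking law (8) gives

$$\varepsilon(t+2)=-\frac{5\eta}{1+\eta}\,\varepsilon(t+1),$$

which is stable for $\eta<1/4$.

At the estimate $\theta=0$, law (8) would give $u=0$ and zero prediction error forever. There $\Gamma=\eta^{-2}$, so for $\eta<1/a$ the test fails, and a probe moves the estimate once the reference is nonzero.

## VII. Conclusion

For square minimum-phase plants satisfying the known bounds of Assumption 1, linear-like MRAC requires neither the interactor nor the directions of the high-frequency gain. One estimator of a delayed inverse provides exponential stability, a convolution bound, square-summable noise-free tracking and tolerance to time-variations. For bounded families of square plants of bounded order, the assumptions are those that the objective already imposes when the parameters are known.

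The constants in the proof are conservative, and the impulses can be large. We have not tried to optimize either. Plants with more inputs than outputs are not covered, since they have no inverse form (2).

## Appendix

*Proof of Proposition 3.* Let $P:=T^\top(TT^\top+\eta^2I)^{-1}J=\mathrm{col}(P_1,\dots,P_d)$. Then

$$P^\top P+\eta^{-2}(TP-J)^\top(TP-J)=\Gamma,$$

so (6) gives $\|P\|\le a$ and $\|TP-J\|\le a\eta$. Below, $O(\eta)$ denotes a term of norm at most $C\eta$.

Put $\Xi(z):=\sum_{i=1}^d\Xi_iz^i$, and identify $\delta\in\mathbb R^{md}$ with $\delta(z):=\sum_{k=1}^d\delta_kz^{-k}$. The coefficients of $z^{d-1},\dots,z^0$ in $\Xi(z)\delta(z)$ are the blocks of $T\delta$. Those of the positive powers form $T_0\delta$.

*An approximate causal inverse.* With $P(z):=\sum_kP_kz^{-k}$ we have, coefficient by coefficient,

$$\Xi(z)P(z)=W(z)+O(\eta),\qquad W(z)=I+\sum_{k=1}^{d-1}W_kz^{-k},\quad\|W_k\|\le C.$$

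Choose $\sigma\ge1$, depending only on $(m,n,d,R)$, so that $\|W(z)-I\|\le\frac12$ for $|z|\ge\sigma$. Then $Q:=PW^{-1}$ is analytic and bounded by $C$ in that region, and its expansion contains only negative powers of $z$.

On $|z|=\sigma$ we have $\Xi Q=I+O(\eta)$. The matrices are square, so for small $\eta$ this implies $\Xi^{-1}=Q+O(\eta)$. Therefore

$$\Xi Q=I+O(\eta),\qquad Q\Xi=I+O(\eta)\qquad\text{on }|z|=\sigma.\tag{22}$$

We measure Laurent series in the $L^2$ norm on this circle. Discarding powers of $z$ does not increase this norm. On the powers between $z^{-d}$ and $z^d$ it is equivalent to the Euclidean norm of the coefficients.

*Proof of (10).* By (22), $\delta=Q(\Xi\delta)+O(\eta)\|\delta\|$. Since $Q$ has only negative powers, the coefficient of $z^{-1}$ in $Q(\Xi\delta)$ involves only the nonnegative powers of $\Xi\delta$, that is, only $T\delta$. This gives (10).

*Proof of (9).* There is nothing to prove if $d=1$. Otherwise write $\Xi\delta=f+h$, where $f$ contains the positive powers and so represents $T_0\delta$. By (22),

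$$Qf=\delta-Qh+O(\eta)\|\delta\|.$$

Both $\delta$ and $Qh$ contain only negative powers. So if $[\,\cdot\,]_-$ denotes the part with negative powers, then $Qf=[Qf]_-+O(\eta)\|\delta\|$. Multiplying by $\Xi$ and using (22) again,

$$f=\Xi\,[Qf]_-+O(\eta)\|\delta\|.$$

Let $Q_0$ be the matrix that sends the coefficients of $f$ to those of $z^{-1},\dots,z^{-d}$ in $Qf$; it satisfies $\|Q_0\|\le C$. Comparing positive powers in the last display gives

$$\|T_0-T_0Q_0T_0\|\le C\eta.$$

Evaluating this on a pair of singular vectors shows that every singular value $\varsigma$ of $T_0$ satisfies $\varsigma\le C(\varsigma^2+\eta)$. The singular values of $G$ are $\varsigma/(\varsigma^2+\eta)$, and those of $T_0(I-\Pi)$ are $\eta\varsigma/(\varsigma^2+\eta)$. This proves the first two bounds in (9).

The block upper triangular Toeplitz matrix $T^\top$ commutes with $Z$. Hence $ZT_0^\top=T_0^\top Z_0$, where $Z_0$ is the same shift on $d-1$ blocks. Since $\Pi=T_0^\top G^\top$,

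$$(I-\Pi)Z\Pi=\big(T_0(I-\Pi)\big)^\top Z_0G^\top,$$

and the third bound follows from the first two. ∎
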